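# Topological limits on the choice of strata in directional stratification for rare events in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Directional stratification estimates a small Gaussian failure probability by cutting $\mathbb R^p$ into cones and allocating directional draws optimally among them. The ADS-2 method uses the $2^p$ quadrants. We determine how much other cones can achieve. The dimension $p$ is fixed and the reliability index $\beta$ tends to infinity. The cones are chosen deterministically before the failure domain is known, and this domain is a half-space or, more generally, is concentrated around one design point. The gain is the factor by which the variance of directional simulation is divided.

In this setting the quadrants guarantee a gain of 2. If every cone must have probability at least $1/m$, and $\beta^{k-1}\ll m\ll\beta^k$ for an integer $1\le k\le p-1$, the best guaranteed gain is asymptotic to $m/(k+1)$. If the cones must also be convex, it is $m/p$ throughout the range $1\ll m\ll\beta^{p-1}$. If only the number of cones is limited to $m$, it is $m$ in that range. The losses $k+1$ and $p$ have a topological cause.

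## 1 Introduction

In structural reliability, one often has to estimate $P_f=\mathbb P(U\in F)$, where $U$ is a standard Gaussian vector in $\mathbb R^p$ and $F$ is a rare failure domain accessible through a costly model. Directional simulation (Bjerager 1988 [1]) draws a direction and integrates along the corresponding ray. Munoz Zuniga, Garnier, Remy and de Rocquigny (2011 and 2012 [12,13]) combine it with stratification in the ADS-2 method: a learning step estimates the optimal allocation among the quadrants, and an estimation step applies it. They prove that the optimal variance for these strata is asymptotically attainable.

Their result settles the allocation and leaves the strata as a matter of choice. Quadrants are adopted in [13] because nothing is known about the location of the failure domain. The authors also describe a hyperplane orthogonal to a coordinate axis as the worst case for their method. This suggests a minimax question: which cones give the largest variance reduction when the orientation of the failure domain is unknown, and how large is that reduction?

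For given strata, the learning of the allocation is well understood, see Étoré and Jourdain (2010) [5] and Carpentier et al. (2015) [3]. Étoré et al. (2011) [4] adapt the strata themselves to one given integrand. Song and Kawai (2023) [16] add radial importance sampling to directional stratification, and Nie and Ellingwood (2000) [14] study evenly spread sets of directions. Kiderlen and Pausinger (2020) [10] optimize partitions for a different criterion, the discrepancy, and observe that unequal volumes can help. To our knowledge, no bound over all partitions into cones is available for the optimally allocated rare event variance.

We answer the question with exact leading constants, in fixed dimension, for deterministic strata and domains with one design point. One might expect $m$ equiprobable cones to give a gain close to $m$, since a rare failure occupies a narrow set of directions. However, these directions may lie where several cones meet. We show that the number of cones which must meet somewhere increases by one each time $m$ passes a power of the reliability index $\beta$. The best guaranteed gain is accordingly $m/2$, then $m/3$, and so on down to $m/p$. Convex cones suffer the full loss $p$ from the start, and the quadrants lose a factor $2^{p-1}$.

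The closest mathematical work concerns secluded partitions, in which every small ball meets few cells. Vander Woude et al. (2022 and 2023 [17,18]) study them in $\mathbb R^d$, where the least possible number of cells for partitions of bounded diameter is $d+1$. On the sphere, and with a constraint on measure only, the answer depends on the scale. The tool we need is the colouring theorem of Karasev [9] and Matdinov [11], an analogue of the waist theorem of Gromov (2003) [6]. For convex cones we combine an inequality of Hargé (2004) [7] with a degree argument like that of Blondal et al. (2026) [2]. These tools are borrowed. Their connection with the optimal variance, the resulting minimax values and the matching stratifications are the contribution of this article.

Section 2 defines the guaranteed gain. Sections 3 and 4 state the results, section 5 applies them to ADS-2, and section 6 discusses their scope. The proofs are in section 7.

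## 2 Preliminary: directional stratification and guaranteed gain

Let $p\ge2$ and $d=p-1$. We denote by $S$ the unit sphere of $\mathbb R^p$, by $\mu$ its uniform probability measure and by $\operatorname{dist}$ its geodesic distance. Write $U=RA$, where $R=|U|$ and $A\sim\mu$ are independent. For a measurable domain $F$, put

$$\xi(a)=\mathbb P(Ra\in F),\qquad P_f=\mathbb E\,\xi(A),\qquad M=\mathbb E\,\xi(A)^2 .$$

The variance per direction of directional simulation is $\sigma_{DS}^2=M-P_f^2$.

A *stratification* is a finite measurable partition $Q=(q_i)$ of $S$ with $\rho_i=\mu(q_i)>0$. We identify a stratum with the cone that it spans. The stratification is *convex* if these cones are convex up to null sets. With $\sigma_i^2=\operatorname{Var}(\xi(A)\mid A\in q_i)$, the variance per direction under the optimal allocation is ([13], proposition 2)

$$\sigma_{opt}^2=\Big(\sum_i\rho_i\sigma_i\Big)^2 .$$

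It is a lower bound for every sample size. Indeed, if $N_i\ge1$ fresh directions are drawn in $q_i$, with $N_i$ determined by a learning step and $\sum_iN_i\le n$, the Cauchy–Schwarz inequality gives

$$\sum_i\rho_i^2\sigma_i^2\,\mathbb E(1/N_i)\ge\sigma_{opt}^2/n. \tag{1}$$

The left side is the variance of the non-recycling ADS-2 estimator.

We consider two classes of failure domains. The first consists of the half-spaces

$$H_v=\{x:\langle x,v\rangle>\beta\},\qquad v\in S,$$

whose function $\xi$ is written $\xi_v$. The second, $\mathcal D_\beta$, consists of the domains with $P_f>0$ that satisfy:

**(H)** there is $v\in S$ such that $\xi(a)\le\Lambda\beta^dP_f\exp\big(-\beta\operatorname{dist}(a,v)/\Lambda\big)$ for all $a\in S$.

Here $\Lambda$ is a fixed constant, sufficiently large in terms of $p$. Assumption (H) says that the failure directions are concentrated at angular scale $1/\beta$ around one point. It requires no regularity. By lemma 1 below, for large $\beta$ the class $\mathcal D_\beta$ contains all the $H_v$. For a suitable $\Lambda$, it also contains every subset of $H_v$ that carries at least a fixed fraction of its probability.

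The *guaranteed gains* of a stratification are

$$\Gamma_\beta(Q)=\inf_{F\in\mathcal D_\beta}\frac{\sigma_{DS}^2}{\sigma_{opt}^2},\qquad \Gamma^H_\beta(Q)=\inf_{F=H_v,\ v\in S}\frac{\sigma_{DS}^2}{\sigma_{opt}^2}.$$

Thus $\Gamma_\beta\le\Gamma_\beta^H$ for large $\beta$. Except in proposition 5(c), upper bounds are proved for $\Gamma^H_\beta$ and constructions for $\Gamma_\beta$, so the minimax values are the same for the two classes.

All limits are taken as $\beta\to\infty$ with $p$ and $\Lambda$ fixed. The positive constants $c$ and $C$ depend only on $p$ and $\Lambda$. The stratification and the number $m$ may depend on $\beta$.

For the half-space $H_v$, define the share of the second moment carried by each stratum, and the associated affinity:

$$\theta_i(v)=\frac1M\int_{q_i}\xi_v^2\,d\mu,\qquad b(v)=\sum_i\sqrt{\rho_i\theta_i(v)} .$$

The functions $\theta_i$ are continuous and sum to 1. Since $\xi_v(a)=\xi_a(v)$, we also have

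$$\int_S\theta_i\,d\mu=\rho_i. \tag{2}$$

Finally, for $0<s\le1$, let $B_s(Q)$ be the largest total probability of the strata that meet a single cap of radius $s$. The following result, proved in section 7.2, reduces the problem to these geometric quantities.

**Proposition 1** *(a) For every $\beta>0$, every stratification and $F=H_v$,*

$$b(v)\sqrt M-P_f\le\sigma_{opt}\le b(v)\sqrt M .$$

*In particular, $\sigma_{opt}/\sigma_{DS}\ge b(v)-C\beta^{-d/2}$ for large $\beta$.*

*(b) If $\beta s\to\infty$, then $\Gamma_\beta(Q)\ge(1-o(1))/B_s(Q)$, uniformly in $Q$.*

If all strata have probability at least $\rho$, the inequality $\sqrt{\theta_i}\ge\theta_i/\sqrt{\max_j\theta_j}$ gives

$$b(v)^2\ge\frac{\rho}{\max_i\theta_i(v)} . \tag{3}$$

An unfavourable orientation is therefore one for which no stratum has a large share.

## 3 The best guaranteed gain

In this section every stratum must have probability at least $1/m$. This constraint comes from the learning step. Under a proportional prior allocation of $n_1$ directions, the stratum $q_i$ receives $\lfloor n_1\rho_i\rfloor$ of them, and two are needed to estimate $\sigma_i$. This forces $\rho_i\ge2/n_1$.

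### 3.1 Arbitrary cones

Our main result is proved in section 7.3.

**Proposition 2** *Let $k\in\{1,\dots,d\}$ and suppose that $m/\beta^d\to0$.*

*(a) If $m/\beta^{k-1}\to\infty$, then, uniformly over the stratifications with all $\rho_i\ge1/m$,*

$$\Gamma^H_\beta(Q)\le(1+o(1))\frac m{k+1}.$$

*(b) If $m$ is an integer and $m/\beta^k\to0$, there is a stratification into $m$ equiprobable cones with*

$$\Gamma_\beta(Q)\ge(1-o(1))\frac m{k+1}.$$

For instance, let $m\sim\beta^\kappa$ with $\kappa\in(0,d)$ not an integer. The best guaranteed gain is then asymptotic to

$$\frac{m}{\lceil\kappa\rceil+1}.$$

Part (a) assumes nothing about the shape or the connectedness of the strata.

The thresholds have a simple interpretation. Parallel zones meet only two at a time, but they become thinner than the failure region when $m$ exceeds $\beta$. One must then cut along a second dimension, where three strata meet, and this works until $m$ reaches $\beta^2$. Part (a) shows that no other arrangement postpones these transitions.

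### 3.2 Convex cones

For convex strata there is a bound valid for all values of the parameters. For $r\ge1$, put

$$K_r=\frac{\mathbb E\langle A,v\rangle_+^r}{M}\ \sup_{\langle a,v\rangle>0}\frac{\xi_v(a)^2}{\langle a,v\rangle^r},$$

where $M$ refers to $H_v$. This number depends only on $p$, $\beta$ and $r$, and it is at least 1. Lemma 1 shows that $K_r\to1$ for $r=2(\beta^2-p+2)$.

**Proposition 3** *Let $p\ge2$, $\beta>0$ and $r\ge1$. For every convex stratification with all $\rho_i\ge\rho$, there is a half-space $H_v$ for which*

$$\sigma_{opt}\ge\sqrt{M\min\{p\rho,\ 1/K_r\}}-P_f .$$

The proof is in section 7.4. The factor $p$ cannot be improved, as shown by the next result, proved in section 7.5.

**Proposition 4** *Suppose that $m\to\infty$ and $m/\beta^d\to0$. Over the convex stratifications with all $\rho_i\ge1/m$, the suprema of $\Gamma_\beta$ and of $\Gamma^H_\beta$ are both asymptotic to $m/p$.*

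Comparing with proposition 2, convexity costs a factor $p/(k+1)$ on the $k$-th step. It costs nothing on the last one.

## 4 An improvement with strata of unequal probabilities

We now limit the number of strata and let some of them be smaller than the others. Several strata must still meet, but we can arrange that at most one of them is large. The following result is proved in section 7.6.

**Proposition 5** *In (a) and (b), suppose that $m$ is an integer, $m\to\infty$ and $m/\beta^d\to0$.*

*(a) Fix $\lambda\in(0,1)$ and $k\in\{1,\dots,d\}$ with $m/\beta^k\to0$. There is a stratification into $m$ cones, all of probability at least $\lambda/m$, such that*

$$\Gamma_\beta(Q)\ge(1-o(1))\frac{m}{\max\{1+\lambda,\ (k+1)\lambda\}} .$$

*(b) Over the stratifications with at most $m$ strata, the suprema of $\Gamma_\beta$ and of $\Gamma_\beta^H$ are both asymptotic to $m$. If such a stratification is drawn at random, independently of $F$, there is still a half-space $H_v$ with $\mathbb E\,\sigma_{opt}^2\ge(1-o(1))\sigma_{DS}^2/m$.*

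*(c) For large $\beta$, every stratification satisfies $\Gamma_\beta(Q)\le C\beta^d$, whatever its number of strata.*

When $\lambda\ge1/k$ and $\beta^{k-1}\ll m\ll\beta^k$, the gain in (a) is optimal under its constraints, by proposition 2(a) applied with $m/\lambda$. Part (c) explains why we stop at $m=o(\beta^d)$: without regularity of the failure domain, the guaranteed gain saturates at the order $\beta^d$.

## 5 Application to the ADS-2 method

We return to the number of strata used in [13], which is $m=2^p$ and does not grow with $\beta$. The proof of the following result is in section 7.7.

**Proposition 6** *(a) For the quadrants, $\Gamma_\beta$ and $\Gamma_\beta^H$ tend to 2. The limit is attained by the half-space $\{x_p>\beta\}$.*

*(b) Every stratification into $2^p$ equiprobable convex cones has $\Gamma_\beta^H\le(1+o(1))2^p/p$. For each $\eta>0$, there is a fixed stratification into $2^p$ convex cones, with $|2^p\rho_i-1|\le\eta$, such that $\liminf\Gamma_\beta\ge2^p/(p(1+\eta))$.*

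*(c) Over the stratifications into $2^p$ equiprobable cones, the suprema of $\Gamma_\beta$ and of $\Gamma^H_\beta$ tend to $2^{p-1}$. This value is attained by parallel zones.*

| Strata ($2^p$ cones) | Limiting guaranteed gain | $p=5$ | $p=7$ |
|---|---|---|---|
| Quadrants | $2$ | 2 | 2 |
| Best convex cones, nearly equiprobable | $2^p/p$ | 6.4 | 18.3 |
| Best equiprobable cones | $2^{p-1}$ | 16 | 64 |

**Table 5.1** Limits as $\beta\to\infty$.

Part (a) confirms, in the rare event limit and over the whole class $\mathcal D_\beta$, that the hyperplane called $H_3$ in [13] is the worst case for ADS-2. The variable selection of ADS-2⁺ cannot raise this guarantee. Its strata are unions of quadrants, and merging strata does not decrease $\sum_i\rho_i\sigma_i$, so (1) applies with the value of $\sigma_{opt}$ for the quadrants.

## 6 Discussion and conclusion

With the same number of equiprobable strata, the limiting guarantee of ADS-2 can be multiplied by $2^{p-2}$, and by no more. When the number of strata grows with $\beta$, the best possible gain is governed by the number of cones that are forced to meet at the angular scale of the failure region.

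Three restrictions should be kept in mind.

First, apart from propositions 1(a) and 3, the results are asymptotic in $\beta$ at fixed $p$. They do not describe the case where $p$ is comparable to $\beta^2$, and the entries of table 5.1 are not predictions for $P_f=10^{-6}$.

Second, the topological losses concern deterministic strata. If the quadrants are rotated uniformly at random, the normal of a given half-space almost surely lies inside one of them. Then $b(v)^2\to2^{-p}$, and the expected variance ratio tends to $2^{-p}$ by bounded convergence. Randomization thus replaces a guarantee valid for every orientation by one valid on average, and the limit that survives is proposition 5(b).

Third, we do not cover cones whose boundaries are built from the learning sample, or methods that first locate the design point.

Some questions remain open. When $m$ is comparable to $\beta^k$ with $1\le k<d$, proposition 2 places the loss between $k+1$ and $k+2$, but we do not know the transition curve. We also do not know the best gain for $m$ convex cones of unrestricted probabilities, or the exact constants for several design points.

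## 7 Proofs

### 7.1 Estimates for half-spaces

**Lemma 1** *For the half-spaces $H_v$ and large $\beta$:*

*(i) $\xi_v(a)\le C\beta^dP_f\,e^{-\beta\operatorname{dist}(a,v)}$ and $c\beta^dP_f^2\le M\le C\beta^dP_f^2$;*

*(ii) $|\theta_i(v)-\theta_i(w)|\le C\beta\operatorname{dist}(v,w)$ for every stratum of every stratification;*

*(iii) $K_r\to1$ for $r=2(\beta^2-p+2)$.*

*Proof.* Let $T(x)=\mathbb P(R>x)$. As $x\to\infty$, $T(x)$ is equivalent to a constant times $x^{p-2}e^{-x^2/2}$. Also $P_f\sim e^{-\beta^2/2}/(\beta\sqrt{2\pi})$. Hence $T(\beta)\asymp\beta^dP_f$.

Put $\alpha=\operatorname{dist}(a,v)$. Then $\xi_v(a)=0$ for $\alpha\ge\pi/2$, and, uniformly in $\alpha<\pi/2$,

$$\xi_v(a)=T(\beta/\cos\alpha)=(1+o(1))\,T(\beta)(\cos\alpha)^{2-p}e^{-\beta^2\tan^2\alpha/2}.$$

We have $\tan^2\alpha\ge-2\log\cos\alpha$ and $\cos\alpha\le e^{-\alpha^2/2}$. With $r$ as in (iii), it follows for large $\beta$ that

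$$\xi_v(a)^2\le(1+o(1))\,T(\beta)^2\cos^r\alpha,\qquad \cos^r\alpha\le e^{-\beta^2\alpha^2/2}. \tag{4}$$

This gives the first part of (i).

The angle $\alpha$ has a density proportional to $\sin^{d-1}\alpha$. For $\alpha=x/\beta$, both $\xi_v^2/T(\beta)^2$ and $\cos^r\alpha$ tend to $e^{-x^2}$. Dominated convergence, justified by (4), yields

$$M\sim T(\beta)^2\,\mathbb E\langle A,v\rangle_+^r\asymp T(\beta)^2\beta^{-d}.$$

This completes (i). Together with (4) and $K_r\ge1$, it proves (iii).

The function $\xi_v^2$ is continuously differentiable on $S$ and is a nonincreasing function $g(\alpha)$ of the angle. Integrating by parts and using (4),

$$\int_S|\nabla\xi_v^2|\,d\mu\le C\int_0^{\pi/2}(-g')\sin^{d-1}\alpha\,d\alpha\le C\,T(\beta)^2\beta^{1-d}\le C\beta M .$$

For $d=1$ the middle integral is simply $g(0)$. The rotation in a plane that takes $v$ to $w$ preserves $\mu$ and moves every point along a path of length at most $\operatorname{dist}(v,w)$. Therefore $\int|\xi_v^2-\xi_w^2|\,d\mu\le C\beta M\operatorname{dist}(v,w)$, which gives (ii). ∎

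### 7.2 Proof of proposition 1

(a) For any domain, let $M_i$ and $P_i$ be the conditional means of $\xi^2$ and $\xi$ on $q_i$. Then

$$\sqrt{M_i}-P_i\le\sigma_i\le\sqrt{M_i}.$$

We multiply by $\rho_i$ and sum, noting that $\rho_i\sqrt{M_i}=\sqrt{\rho_i\theta_iM}$ and $\sum_i\rho_iP_i=P_f$. The last assertion follows from $\sigma_{DS}\le\sqrt M$ and lemma 1(i).

(b) Let $F\in\mathcal D_\beta$, with centre $v$. By (H), there is a constant $L$ such that at least half of $\int\xi\,d\mu$ comes from the cap of radius $L/\beta$ around $v$. The Cauchy–Schwarz inequality on this cap gives $M\ge c\beta^dP_f^2$. Hence $\sigma_{DS}^2=(1-o(1))M$.

Let $\nu$ be the probability measure with density $\xi^2/M$. By (H), this density is at most $C\beta^de^{-2\beta\operatorname{dist}(a,v)/\Lambda}$. The rings

$$S_j=\{a: js\le\operatorname{dist}(a,v)<(j+1)s\},\qquad j\ge0,$$

therefore satisfy $\nu(S_j)\le Ce^{-j\beta s/\Lambda}$.

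The strata that meet $S_0$ have total probability at most $B_s(Q)$. For $j\ge1$, the ring $S_j$ is covered by at most $Cj^d$ caps of radius $s$, so the strata that meet it have total probability at most $Cj^dB_s(Q)$. We use the upper bound on $\sigma_i$ from (a), then the Cauchy–Schwarz inequality on each ring:

$$\frac{\sigma_{opt}}{\sqrt M}\le\sum_{j\ge0}\sum_i\sqrt{\rho_i\,\nu(q_i\cap S_j)}\le\sqrt{B_s(Q)}\Big(1+C\sum_{j\ge1}j^{d/2}e^{-j\beta s/(2\Lambda)}\Big).$$

The last factor tends to 1, uniformly in $F$ and $Q$. ∎

### 7.3 Proof of proposition 2

**Part (a).** We use the following result (Karasev [9], theorem 1.2 and remark 1.4; Matdinov [11]).

> Let $1\le k\le d$. Divide $[0,1]^d$ into $N^d$ equal closed cubes, and colour them so that no point belongs to cubes of more than $k$ colours. Then some colour is used on at least $c(d)N^{d-k+1}$ cubes, where $c(d)>0$.

Fix $\eta\in(0,1)$ and suppose that

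$$b(v)^2<\frac1m\Big(\frac1{k+1}+\eta\Big)^{-1}\quad\text{for all }v\in S. \tag{5}$$

By (3), $\max_i\theta_i(v)>1/(k+1)+\eta$ for every $v$.

Identify $[0,1]^d$ with a part of $S$ through a fixed bi-Lipschitz map, and take $N=\lceil C\beta/\eta\rceil$. By lemma 1(ii), the constant can be chosen so that every $\theta_i$ varies by at most $\eta$ on each small cube. Colour each cube with an index that maximizes $\theta_i$ at its centre. Then $\theta_i>1/(k+1)$ everywhere on the cubes of colour $i$. Since the shares sum to 1, no point belongs to cubes of more than $k$ colours.

Some colour $i$ thus occupies a set of measure at least $cN^{1-k}$. By (2),

$$\rho_i=\int_S\theta_i\,d\mu\ge cN^{1-k}\ge c(\eta/\beta)^{k-1}.$$

On the other hand, at a point $v$ of that colour, (5) gives

$$\frac{\rho_i}{k+1}\le\rho_i\theta_i(v)\le b(v)^2\le\frac{k+1}m .$$

Together these imply $m\le C(\beta/\eta)^{k-1}$, which is false for large $\beta$.

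So (5) fails for every fixed $\eta$ and all large $\beta$, and $\sup_vb(v)^2\ge(1-o(1))(k+1)/m$ uniformly in $Q$. Since $\beta^{-d/2}=o(m^{-1/2})$, proposition 1(a) proves the claim.

**Part (b).** For $k=1$, take $m$ zones of equal probability around an axis. The polar angle has a bounded density, so each zone has angular width at least $c/m$. A cap of radius $s=c/(3m)$ meets at most two zones, and $\beta s\to\infty$. Proposition 1(b) applies.

For the other cases we need a preliminary partition. It uses shifted families of cubes, a classical device of dimension theory (see Ostrand 1965 [15]).

**Lemma 2** *Let $1\le k\le d$, $0<h\le1$ and $0<\tau<1/(k+1)$. There is a finite partition of $S$ into pieces, some of which are called cores, such that:*

*(i) every piece has measure at most $\varepsilon=Ch^k$;*

*(ii) the pieces that are not cores have total measure at most $C\tau$;*

*(iii) a cap of radius $\tau h/5$ that meets a core meets at most one other piece, which is not a core;*

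*(iv) every cap of radius $\tau h/5$ meets at most $k+1$ pieces.*

*Proof.* Define $\pi:S\to\mathbb R^k$ by $\pi(a)=(a_1,\dots,a_k)/(1+|a_p|)$. On each of the hemispheres $\{\pm a_p\ge0\}$, this is a stereographic projection onto the unit ball of $\mathbb R^d$, followed by a coordinate projection. Hence $\pi$ is 1-Lipschitz, and the image of $\mu$ has a bounded density supported in the unit ball.

For $j=0,\dots,k$, consider the family $\mathcal C_j$ of cubes

$$h\big(z+j\tau(1,\dots,1)+[\tau/2,\,1-\tau/2]^k\big),\qquad z\in\mathbb Z^k .$$

A point $y$ is missed by $\mathcal C_j$ only if some coordinate of $y/h$ is at distance less than $\tau/2$ from $\mathbb Z+j\tau$. Each of the $k$ coordinates can do this for at most one $j$. So the $k+1$ families cover $\mathbb R^k$.

Assign every point to the cube of the first family that covers it. Then split each cube of $\mathcal C_0$ into its core $h(z+[\tau,1-\tau]^k)$ and the remaining collar. The pieces are the nonempty preimages under $\pi$ of the sets obtained.

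Properties (i) and (ii) follow from the bounded density. The image of a cap of radius $\tau h/5$ has diameter less than $\tau h/2$. If it meets a core, it lies in the union of that core and its collar, which gives (iii). Otherwise it meets at most one piece from each family, because the cubes of one family are at least $\tau h$ apart. This gives (iv). ∎

We also use an elementary grouping rule. Pieces of measure at most $\varepsilon$ and of total measure $t$ can be divided into $J$ groups whose measures are within $\varepsilon$ of $t/J$. To do so, list the pieces and cut the list when the cumulative measure first reaches each multiple of $t/J$.

Now let $k\ge2$. Fix $\tau$ so small that the pieces other than the cores have total measure at most $1/2$. Since $m/\beta^k\to0$, we can choose $h$ with $mh^k\to0$ and $\beta h\to\infty$. Then $\varepsilon=o(1/m)$.

Divide the pieces other than the cores into $m$ groups, each of measure at most $1/(2m)+\varepsilon$. Complete these groups one after another with cores, splitting a core whenever a group reaches the measure $1/m$. Each group needs an additional measure of at least $1/(2m)-\varepsilon>\varepsilon$, so each core is shared by at most two groups.

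We obtain $m$ equiprobable strata. A cap of radius $s=\tau h/5$ meets at most three of them if it meets a core, and at most $k+1$ otherwise. Since $k+1\ge3$, we have $B_s(Q)\le(k+1)/m$. As $\beta s\to\infty$, proposition 1(b) completes the proof. ∎

### 7.4 Proof of proposition 3

Let $c_i=\mathbb E(U\mid A\in q_i)$ and $t_i(v)=\theta_i(v)/\rho_i$. We first show that

$$t_i(v)>K_r\ \Longrightarrow\ \langle c_i,v\rangle>0. \tag{6}$$

Hargé's inequality [7], applied to the indicator of a convex set $D$ of positive Gaussian measure, states that

$$\mathbb E\big(g(U-\mathbb E(U\mid U\in D))\mid U\in D\big)\le\mathbb E\,g(U)$$

for every convex function $g$. Take for $D$ the cone of $q_i$, and take $g(x)=\langle x,v\rangle_+^r$. If $\langle c_i,v\rangle\le0$, then $g(U)\le g(U-c_i)$, so $\mathbb E(g(U)\mid A\in q_i)\le\mathbb E\,g(U)$. Since $R$ is independent of $A$, we can cancel $\mathbb E R^r$:

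$$\mathbb E\big(\langle A,v\rangle_+^r\mid A\in q_i\big)\le\mathbb E\langle A,v\rangle_+^r .$$

By the definition of $K_r$, this gives $t_i(v)=\mathbb E(\xi_v(A)^2\mid A\in q_i)/M\le K_r$, which proves (6).

Suppose now that $b(v)^2<\min\{p\rho,1/K_r\}$ for every $v$, and put $t(v)=\max_it_i(v)$. We have

$$b(v)=\sum_{i:\ \theta_i(v)>0}\frac{\theta_i(v)}{\sqrt{t_i(v)}}\ge t(v)^{-1/2}.$$

Hence $t(v)>K_r$. Moreover, fewer than $p$ indices attain the maximum. Otherwise we would have $p\rho\,t(v)\le\sum_i\theta_i(v)=1$, and so $b(v)^2\ge p\rho$.

Let $u(v)$ be the maximum of $K_r$ and of the $p$-th largest of the numbers $t_i(v)$, the latter being 0 if there are fewer than $p$ strata. The function $u$ is continuous and $u<t$. Define the continuous map

$$\Psi(v)=\sum_i\big(t_i(v)-u(v)\big)_+\,c_i .$$

At each $v$, at least one and at most $p-1$ coefficients are positive. By (6), $\langle\Psi(v),v\rangle>0$.

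The map $\Psi/|\Psi|$ from $S$ to $S$ is therefore homotopic to the identity, by normalized linear interpolation. It has degree 1 and is surjective. But its image lies in the finite union of the subspaces spanned by at most $p-1$ of the vectors $c_i$, and this union does not contain $S$.

This contradiction shows that $b(v)^2\ge\min\{p\rho,1/K_r\}$ for some $v$. Proposition 1(a) completes the proof. ∎

### 7.5 Proof of proposition 4

The upper bound follows from proposition 3 and from parts (i) and (iii) of lemma 1, since $p/m\to0$ and $m/\beta^d\to0$.

For the construction, project $S$ radially onto the boundary of $[-1,1]^p$. This map is bi-Lipschitz. On each of the $2p$ facets, the image of $\mu$ has a density between two positive constants. A box contained in a facet spans a convex cone.

**(1) The boxes.** Fix a small $\eta>0$ and an integer $N\ge2$. On each facet, treat the $d$ free coordinates in increasing order. At each stage, cut every current box into $N$ boxes by $N-1$ walls perpendicular to the current coordinate axis.

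The ideal positions of the walls are those that divide the box into equal probabilities. They cut $[-1,1]$ into intervals of lengths between $c/N$ and $C/N$. We place each wall within $\eta/N$ of its ideal position. Whatever the choices, we obtain $2pN^d$ boxes, each of probability $(1+O(\eta))/(2pN^d)$.

**(2) The positions of the walls.** For $l=1,\dots,p$ in turn, we place one at a time all the walls perpendicular to axis $l$, on all facets. The *shadow* of such a wall is the subset of $\mathbb R^l$ given by the projection of its box on the first $l-1$ coordinates, times the interval of its admissible positions. Shadows have diameter at most $C/N$.

On a given facet, the boxes at this stage have projections with disjoint relative interiors, and their sides are at least $c/N$ in each coordinate already cut. In each box, the ideal positions are at least $c/N$ apart. Consequently a shadow lies within distance $1/N$ of at most $C$ other shadows for the same axis.

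We can thus choose each position at distance at least $\delta=c\eta/N$ from the positions already chosen for these neighbours. In the end, any two walls perpendicular to the same axis $l$ are at least $\delta$ apart. They are also at least $\delta$ away from the hyperplanes $x_l=\pm1$.

**(3) The number of boxes that meet.** Consider a Euclidean ball of diameter less than $\delta$ that meets $j$ facets. These facets correspond to $j$ distinct axes. The ball meets no wall perpendicular to those axes, and at most one wall perpendicular to each of the other $p-j$ axes.

Its intersection with a facet is convex. If this intersection meets several children of a box, it meets the walls between them. By induction on the stages, the number of final boxes it meets in that facet is at most one plus the number of walls it meets there. In total, the ball meets at most $j+(p-j)=p$ boxes.

**(4) Conclusion.** Take $N=\lfloor((1-C\eta)m/(2p))^{1/d}\rfloor$, with $C$ large enough that every box has probability at least $1/m$. Since $m\to\infty$, these probabilities are at most $(1+O(\eta)+o(1))/m$. By step (3), for $s=c\eta/N$,

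$$B_s(Q)\le(1+O(\eta)+o(1))\,p/m .$$

We have $\beta s\to\infty$ because $N=o(\beta)$. We apply proposition 1(b) and then let $\eta\to0$. ∎

### 7.6 Proof of proposition 5

(a) Choose $h$ with $mh^k\to0$ and $\beta h\to\infty$. Then choose $\tau\to0$ slowly enough that $m\tau\to\infty$ and $\beta\tau h\to\infty$. We apply lemma 2, with $\varepsilon=o(1/m)$.

Call *small* all the pieces that are not cores. If necessary, call some cores small as well, so that the total measure $t$ of the small pieces lies between $\tau$ and $C\tau$. Put

$$J=\Big\lfloor\frac{t}{\lambda/m+\varepsilon}\Big\rfloor .$$

Then $J\to\infty$ and $J=o(m)$.

By the grouping rule, the small pieces form $J$ small strata with probabilities between $\lambda/m$ and $(\lambda+o(1))/m$. The remaining cores form $m-J$ large strata with probabilities $(1+o(1))/m$, which exceed $\lambda/m$ for large $\beta$.

By lemma 2, a cap of radius $s=\tau h/5$ meets either one large stratum and at most one small stratum, or at most $k+1$ small strata. Hence

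$$B_s(Q)\le\frac{\max\{1+\lambda,(k+1)\lambda\}+o(1)}{m},$$

and proposition 1(b) applies.

(b) The lower bound on the suprema follows from (a), with $k=d$ and $\lambda\to0$. Conversely, let $Q$ have at most $m$ strata. Using $\sqrt{\theta_i}\ge\theta_i$, identity (2) and convexity,

$$\int_Sb\,d\mu\ge\sum_i\rho_i^{3/2}\ge m^{-1/2}.$$

By proposition 1(a), the average of $\sigma_{opt}/\sigma_{DS}$ over the half-spaces is at least $(1-o(1))m^{-1/2}$, uniformly in $Q$. This proves the upper bound. If $Q$ is random, we take expectations and use Fubini's theorem to find a $v$ with $\mathbb E\,\sigma_{opt}\ge(1-o(1))m^{-1/2}\sigma_{DS}$. Jensen's inequality then gives the claim.

(c) Fix a cap $V$ of radius $1/\beta$. Choose a measurable set $E\subset V$ that contains exactly half of the measure of each $V\cap q_i$, and let $F=\{xa: a\in E,\ x>\beta\}$. Then $\xi=T(\beta)\mathbf 1_E$ and $P_f\asymp T(\beta)\beta^{-d}$, so (H) holds because $\Lambda$ is large.

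Put $x_i=\mu(E\cap q_i)/\rho_i\le1/2$. We have $\sigma_i=T(\beta)\sqrt{x_i(1-x_i)}\ge T(\beta)x_i$, and therefore $\sigma_{opt}\ge P_f$. Since $\sigma_{DS}^2\le T(\beta)P_f\le C\beta^dP_f^2$, the result follows. ∎

### 7.7 Proof of proposition 6

(a) Every point of $S$ has a coordinate of absolute value at least $p^{-1/2}$. A cap of radius $s<p^{-1/2}$ therefore meets at most half of the quadrants. Hence $B_s\le1/2$, and proposition 1(b) gives $\liminf\Gamma_\beta\ge2$.

For $v=(0,\dots,0,1)$, the second moment is shared equally by $2^{p-1}$ quadrants, so $b(v)^2=1/2$. Proposition 1(a) gives the matching upper bound.

(b) The upper bound follows from proposition 3 and lemma 1, since $p2^{-p}\le1/2<1/K_r$ for large $\beta$.

For the construction, move each vertex $e\in\{-1,1\}^p$ slightly to a point $y_e$, in such a way that no $p+1$ of these points lie on an affine hyperplane. Assign $a\in S$ to an index $e$ that maximizes $\langle a,y_e\rangle$. The resulting cones are convex up to null sets. They are the quadrants when $y_e=e$, so $|2^p\rho_e-1|\le\eta$ if the displacement is small enough.

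No unit vector belongs to the closures of $p+1$ strata, because the corresponding points $y_e$ would lie on a hyperplane. By compactness, there is a fixed $s>0$ such that every cap of radius $s$ meets at most $p$ strata. Thus $B_s\le p(1+\eta)2^{-p}$, and proposition 1(b) applies.

(c) The lower bound is the case $k=1$ of proposition 2(b). For the upper bound, the sets $\{v:\theta_i(v)>1/2\}$ are open and disjoint. If they covered the connected space $S$, one of them would be equal to $S$, and (2) would give $\rho_i>1/2$, which is false. So some $v$ has $\max_i\theta_i(v)\le1/2$. Then $b(v)^2\ge2^{1-p}$ by (3), and proposition 1(a) completes the proof. ∎
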